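\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\ms}[1]{\mathsf{#1}}
\newcommand{\Fam}{\mathcal{G}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\IL}{\mathbf{I}\Lambda_{D}}
\newcommand{\iL}{\mathbf{i}\Lambda^{\Theta}_{D}}
\newcommand{\Const}{\mathbf{IS5}^{\mathrm{c}}_{D}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\grp}{\mathrm{grp}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\Ex}{\mathsf{Ex}}

\title{Analytic Cut and Undecidability in Intuitionistic\\ Epistemic Logics with Distributed Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

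\begin{document}
\maketitle

\begin{abstract}
A group has distributed knowledge of whatever holds in all the states that none of its members can exclude. Murai, Liu and Sano proved analytic cut and Craig interpolation for classical $\mb{K45}$, $\mb{KD45}$ and $\mb{S5}$ with distributed knowledge, and asked about intuitionistic versions. We show that under Simpson's first-order Kripke semantics all three logics are undecidable with three agents, even without diamonds, and hence have no analytic sequent calculus. More precisely, for a family of groups containing the singletons, they are decidable if and only if any two groups are nested or disjoint. We then vary the introspection axioms. Each propositional formula gives rise to such an axiom, and $\neg p$ gives the usual negative introspection. Suppose that two groups overlap and that the axioms come from finitely many formulas without nested implications. Then decidability, the finite model property and an extended analytic cut property are equivalent, and a finite test determines whether they hold. The formula $\neg p$ passes the test and $p\to q$ fails it. Craig interpolation fails in both of these cases, already for one agent.
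\end{abstract}

\section{Introduction}

Distributed knowledge describes what can be known by combining the information of several agents~\cite{FHMV}. If each agent $a$ has an accessibility relation $R_a$, then the operator $D_G$ of a group $G$ is the box of the relation $\bigcap_{a\in G}R_a$. A larger group has a smaller relation, so $D_G\varphi\to D_H\varphi$ is valid whenever $G\subseteq H$.

A cut in a sequent calculus is \emph{analytic} if the cut formula is a subformula of its conclusion. Building on the semantic method of Takano~\cite{Takano01,Takano18}, Murai, Liu and Sano~\cite{MLS} proved that analytic cuts suffice in their calculi for the classical logics $\mb{K45}_D$, $\mb{KD45}_D$ and $\mb{S5}_D$, although cut cannot be eliminated. This yields a decision procedure and Craig interpolation for any finite number of agents. They propose studying intuitionistic versions of the three logics and ask whether their results carry over. For intuitionistic logics up to $\mb{S4}$ with distributed knowledge, cut-free calculi are known~\cite{MS22}.

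The question has more than one reading, because classically equivalent axioms for $\mb{S5}$ come apart over intuitionistic logic. Ono~\cite{Ono} studied, among others,
\[
\neg\Box p\to\Box\neg\Box p
\qquad\text{and}\qquad
(\Box p\to\Box q)\to\Box(\Box p\to\Box q).
\]
Both are valid if the usual truth conditions are read in intuitionistic first-order logic. This is the semantics of Simpson~\cite{Simpson} for the logics of Fischer Servi~\cite{FS}. Both axioms also have the form $\theta(\Box\vec p)\to\Box\theta(\Box\vec p)$, which we read as \emph{introspection for $\theta$}.

This paper answers the question for that semantics and for an infinite class of introspection axioms. We fix a family of groups containing all singletons, and say that two groups \emph{overlap} if they are neither nested nor disjoint. The following results hold for each of $\mb{K45}$, $\mb{KD45}$ and $\mb{S5}$.
\begin{enumerate}
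\item Under Simpson's semantics, the logic is decidable if and only if no two groups overlap, with or without diamonds (Theorem~\ref{thm:groups}). With all groups available, it is thus decidable for two agents and undecidable for three. In the undecidable cases, no effective sequent calculus admits a computable finite bound on the formulas needed in a derivation.
\item Let $\Theta$ be a finite set of formulas without nested implications, and suppose that two groups overlap. For the logic with introspection for $\Theta$, decidability, the finite model property and an extended analytic cut property are equivalent. They hold exactly when $\Theta$ and the lattice connectives generate a locally finite fragment of intuitionistic logic, and we give a finite test for this (Theorem~\ref{thm:axioms}). In particular, the first of Ono's axioms above gives a decidable version of $\mb{S5}_D$ and the second an undecidable one.
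\item Craig interpolation fails under Simpson's semantics, and also for the logics with introspection for $\neg p$ or for $p\to q$. One agent suffices (Theorem~\ref{thm:craig}).
\end{enumerate}

Our starting point is the observation in~\cite{MLS} that the operator of the empty group is the global modality. Inside one $R_a$-class, $D_{\{a\}}$ plays the same part for all groups containing $a$. So a single formula can constrain arbitrarily long paths that alternate between $\{a,b\}$ and $\{a,c\}$. Classically, finitely many variables generate only finitely many propositions that can be passed along such a path. Intuitionistically they generate infinitely many, and the introspection axioms determine which of them can be passed on.

The closest undecidability results known to us concern products of modal logics~\cite{GKWZ} and two-variable intuitionistic logic~\cite{KKZ}, in which the two quantifiers commute. Our lower bound needs neither diamonds nor commutation between the modalities. The coding of numbers by formulas on a ladder-shaped frame goes back to the construction of undecidable superintuitionistic calculi~\cite{Shehtman}; see~\cite[Chapter~16]{CZ}. For a single modality, even the transitive Fischer Servi logics $\mb{IK4}$ and $\mb{IS4}$ have decision procedures~\cite{GKMS,Piazza}. Intuitionistic distributed knowledge is also studied in~\cite{JM,Balbiani}, and intuitionistic common knowledge in~\cite{Zenger}, under semantics different from the one used here.

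Section~\ref{sec:prelim} sets up the models and Hilbert systems. Section~\ref{sec:calculi} introduces the sequent calculi and divides introspection axioms into tame and wild ones, which are treated in Sections~\ref{sec:tame} and~\ref{sec:wild}. Section~\ref{sec:laminar} gives the decision procedure for families without overlaps, Section~\ref{sec:craig} refutes interpolation, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

Let $\ms{Ag}$ be a non-empty finite set of agents. Throughout, $\Fam$ is a set of non-empty subsets of $\ms{Ag}$, called \emph{groups}, which contains all singletons. It is \emph{laminar} if any two of its members are disjoint or comparable under inclusion. The family of all non-empty subsets is laminar exactly when $|\ms{Ag}|\le 2$. Formulas are given by
\[
\varphi::=p\mid\bot\mid\top\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\varphi\to\varphi\mid D_G\varphi\mid\widehat D_G\varphi\qquad(G\in\Fam),
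\]
with $\neg\varphi:=\varphi\to\bot$. A formula is \emph{diamond-free} if it contains no $\widehat D_G$, and \emph{propositional} if it contains no modality. We write $D_a$ for $D_{\{a\}}$. The letter $\Lambda$ ranges over $\mb{K45}$, $\mb{KD45}$ and $\mb{S5}$. A frame $(W,(R_a)_{a\in\ms{Ag}})$ is a \emph{$\Lambda$-frame} if every $R_a$ is transitive and Euclidean, and is in addition serial for $\mb{KD45}$ and reflexive for $\mb{S5}$.

\begin{definition}
A \emph{$\Lambda$-model} consists of a poset $(T,\le)$ of \emph{stages} and, for each $t\in T$, a $\Lambda$-frame $(W_t,(R^t_a)_{a\in\ms{Ag}})$ with a valuation $V_t$. We require that $t\le u$ implies $W_t\subseteq W_u$, $R^t_a\subseteq R^u_a$ and $V_t(p)\subseteq V_u(p)$. Put $R^t_G:=\bigcap_{a\in G}R^t_a$. For $w\in W_t$, variables and $\bot,\top,\land,\lor$ are evaluated at $(t,w)$ as usual, and
\begin{align*}
t,w\models\varphi\to\psi &\iff \text{for all $u\ge t$, if $u,w\models\varphi$ then $u,w\models\psi$},\\
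t,w\models D_G\varphi &\iff \text{$u,v\models\varphi$ for all $u\ge t$ and all $v\in R^u_G(w)$},\\
t,w\models\widehat D_G\varphi &\iff \text{$t,v\models\varphi$ for some $v\in R^t_G(w)$}.
\end{align*}
The logic $\IL$ consists of the formulas true everywhere in all $\Lambda$-models. A model is \emph{constant} if its frame is the same at all stages. The logic of the constant $\mb{S5}$-models is denoted by $\Const$.
\end{definition}

Truth persists from a stage to all later stages. By a \emph{Kripke model} we always mean an ordinary Kripke model for intuitionistic propositional logic.

\begin{definition}
Let $\Theta$ be a finite set of propositional formulas. The \emph{$\Theta$-terms} are generated from variables, $\bot$ and $\top$ by $\land$, $\lor$ and the operations $(\varphi_1,\dots,\varphi_k)\mapsto\theta(\varphi_1,\dots,\varphi_k)$ for $\theta(p_1,\dots,p_k)\in\Theta$. We call $\Theta$ \emph{locally finite} if, over each finite set of variables, there are only finitely many $\Theta$-terms up to intuitionistic equivalence. A \emph{$(\Theta,G)$-formula} is obtained from a $\Theta$-term by replacing every variable by a formula $D_H\psi$ with $H\subseteq G$.
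\end{definition}

\begin{definition}
The diamond-free logic $\mb{iK45}^\Theta_D$ is axiomatized by the upper part of Table~\ref{tab:hilbert}. Adding $(\mathtt{D})$ gives $\mb{iKD45}^\Theta_D$, and adding $(\mathtt{T})$ gives $\mb{iS5}^\Theta_D$.
\end{definition}

\begin{table}[htbp]
\centering
\caption{Hilbert systems for the logics $\iL$}
\label{tab:hilbert}
\smallskip
\begin{tabular}{|c|l|}
\hline
$(\mathtt{Int})$ & all instances of intuitionistic tautologies\\
$(\mathtt{K})$ & $D_G(\varphi\to\psi)\to(D_G\varphi\to D_G\psi)$\\
$(\mathtt{Incl})$ & $D_G\varphi\to D_H\varphi$, where $G\subseteq H$\\
$(\mathtt{5}_\Theta)$ & $\gamma\to D_G\gamma$, where $\gamma$ is a $(\Theta,G)$-formula\\
Rules & modus ponens, and necessitation for each $D_G$\\
\hline
$(\mathtt{D})$ & $\neg D_a\bot$\\
$(\mathtt{T})$ & $D_G\varphi\to\varphi$\\
\hline
\end{tabular}
\end{table}

The axiom $(\mathtt{4})$, $D_G\varphi\to D_GD_G\varphi$, is always an instance of $(\mathtt{5}_\Theta)$. In the presence of $(\mathtt{T})$, an induction on $\gamma$ shows that $(\mathtt{5}_\Theta)$ follows from $(\mathtt{4})$ and the schemes
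\[
\theta(D_G\varphi_1,\dots,D_G\varphi_k)\to D_G\,\theta(D_G\varphi_1,\dots,D_G\varphi_k)\qquad(\theta\in\Theta).
\]
Thus $\mb{iS5}^{\{\neg p\}}_D$ is the Hilbert system for $\mb{S5}_D$ in~\cite{MLS} with intuitionistic tautologies in place of classical ones.

\begin{proposition}
\label{prop:sound}
For all $\Theta$ and $\Lambda$, we have $\mb{iK45}^\Theta_D\subseteq\iL\subseteq\IL\subseteq\Const$.
\end{proposition}

\begin{proof}
Only the validity of $(\mathtt{5}_\Theta)$ needs an argument. Suppose that $wR^t_Gv$. For $u\ge t$ and $H\subseteq G$, the relation $R^u_H$ is transitive and Euclidean and contains $(w,v)$, so $R^u_H(w)=R^u_H(v)$. Hence $w$ and $v$ agree at all stages $u\ge t$ on every $D_H\psi$ with $H\subseteq G$, and therefore on all propositional combinations of such formulas. Together with persistence, this gives $(\mathtt{5}_\Theta)$.
\end{proof}

We say that $\iL$ has the \emph{finite model property} if each of its non-theorems is refuted in a finite Heyting algebra, with operations $D_G$, that validates all its theorems.

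\section{Sequent Calculi and Introspection Axioms}
\label{sec:calculi}

A \emph{sequent} is a pair of finite sets of formulas. In the following calculi its right side is a single formula.

\begin{definition}
The calculus $\ms{G}(\iL)$ extends propositional $\mb{LJ}$, including cut and the axiom $\Rightarrow\top$, by the rule
\[
\frac{\gamma,\varphi_1,\dots,\varphi_n,D_{G_1}\varphi_1,\dots,D_{G_n}\varphi_n\Rightarrow\chi}
{\gamma,D_{G_1}\varphi_1,\dots,D_{G_n}\varphi_n\Rightarrow D_G\chi}\ (\Rightarrow D),
\]
where $n\ge0$, $G_i\subseteq G$ and $\gamma$ is a $(\Theta,G)$-formula. For $\mb{KD45}$ we add the left rule below, with $\gamma$ a $(\Theta,\{a\})$-formula. For $\mb{S5}$ we add the right rule.
\[
\frac{\gamma,\varphi_1,\dots,\varphi_n,D_a\varphi_1,\dots,D_a\varphi_n\Rightarrow\bot}
{\gamma,D_a\varphi_1,\dots,D_a\varphi_n\Rightarrow\bot}\ (D\bot)
\qquad
\frac{\varphi,\Gamma\Rightarrow\chi}{D_G\varphi,\Gamma\Rightarrow\chi}\ (D\Rightarrow)
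\]
\end{definition}

Each of these rules can be simulated in the corresponding Hilbert system. Conversely, each modal axiom, and necessitation, is obtained with one application of a modal rule. So $\Gamma\Rightarrow\varphi$ is derivable if and only if $\bigwedge\Gamma\to\varphi$ belongs to $\iL$.

We use a liberal notion of analyticity. It covers the analytic cut property of~\cite{MLS} and modified subformula properties such as that of~\cite{Takano01}.

\begin{definition}
\label{def:analytic}
A \emph{sequent calculus} is a decidable set of inferences, each consisting of a finite set of premises and a conclusion. It is \emph{analytic} if from every sequent one can compute a finite set of formulas such that the sequent, if derivable, has a derivation using only these formulas.
\end{definition}

Over a finite set of formulas there are only finitely many sequents and inferences. Hence every logic with an analytic sequent calculus is decidable.

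We now turn to the choice of $\Theta$. A propositional formula $\theta(p_1,\dots,p_k)$ is \emph{flat} if no implication occurs inside another one, where negations count as implications. A \emph{colour} is a subset of $\{1,\dots,k\}$, and a \emph{pattern} is a set of colours with a least element. Given formulas $\varphi_1,\dots,\varphi_k$ and a point $t$ of a Kripke model, the colour of $t$ is $\{h\mid t\models\varphi_h\}$. The pattern of $t$ is the set of colours of the points $u\ge t$.

A flat formula is a lattice combination of variables and of implications between lattice terms. So the truth of $\theta(\varphi_1,\dots,\varphi_k)$ at $t$ depends only on the pattern $S$ of $t$. We write $S\models\theta$ if it is true; this can be evaluated at the root of the Kripke model $(S,\subseteq)$. For the same reason, if $S\models\theta$ and $S'\subseteq S$ is a pattern, then $S'\models\theta$.

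\begin{definition}
A \emph{neck} of a pattern $S$ is a colour $\mu\in S$ that is comparable with every member of $S$. For a neck $\mu$, put
\[
S^\mu:=\{\min S\}\cup\{\lambda\in S\mid\lambda\supseteq\mu\}.
\]
A flat formula $\theta$ is \emph{tame} if $S^\mu\models\theta$ implies $S\models\theta$ for every pattern $S$ and every neck $\mu$ of $S$. Otherwise it is \emph{wild}.
\end{definition}

Since there are finitely many patterns, tameness is decidable.

\begin{example}
The formula $\neg p$ is tame: if some colour of $S$ makes $p$ true, then so does some colour of $S$ containing $\mu$. The formulas $p\to q$ and $p\lor(p\to q)$ are wild, as shown by $S=\{\emptyset,\{1\},\{1,2\}\}$ and $\mu=\{1,2\}$. Adding the colour $\{2\}$ shows that $(p\to q)\lor(q\to p)$ is wild. An implication does not by itself make a formula wild. For instance, $\neg(p\land r)\land(\neg r\lor(p\to q))$ is tame: if $p$ holds at a colour below the neck and $r$ holds somewhere, then $p\land r$ holds at a colour containing the neck.
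\end{example}

\section{Analytic Cut Property for Tame Introspection}
\label{sec:tame}

In this section $\Fam$ is arbitrary. We first show that tame formulas generate few propositions.

\begin{lemma}
\label{lem:locfin}
Every finite set $\Theta$ of tame flat formulas is locally finite.
\end{lemma}

\begin{proof}
Fix a finite set of variables. Let $k$ bound the number of variables in the members of $\Theta$, and put $d:=2k+3$. For a point $t$ of a finite Kripke model, we define sets $C_0(t),\dots,C_d(t)$ by recursion from the maximal points downwards. Write $\tp_j(t):=(C_0(t),\dots,C_j(t))$, and call $\tp_d(t)$ the \emph{type} of $t$. Let $C_0(t)$ be the set of variables false at $t$, and put
\[
U_j(t):=\{u>t\mid\tp_j(u)\ne\tp_j(t)\}\quad(j\le d),\qquad
C_{j+1}(t):=\{\tp_d(u)\mid u\in U_j(t)\}\quad(j<d).
\]
Then $U_0(t)\subseteq\dots\subseteq U_d(t)$. Since intuitionistic logic is complete for finite models, the following two claims prove the lemma.

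\medskip\noindent\emph{Claim 1. Altogether, only finitely many types occur in finite models.}

For sequences of sets of equal length, write $s'\prec s$ if they differ and, at the first difference, the entry of $s'$ is a subset of the entry of $s$. Let $u\ge t$. Then $C_0(u)\subseteq C_0(t)$, and $\tp_j(u)=\tp_j(t)$ implies $C_{j+1}(u)\subseteq C_{j+1}(t)$. Hence $u\in U_j(t)$ implies $\tp_j(u)\prec\tp_j(t)$.

For a sequence $s$ of length at most $d+1$, let $\mathrm{Ext}(s)$ be the set of types beginning with $s$. Let $\mathrm{Less}(s)$ be the set of types beginning with some $s'\prec s$. We show by downward induction on the length of $s$ that $\mathrm{Ext}(s)$ is finite whenever $\mathrm{Less}(s)$ is. The empty sequence then gives the claim.

The case of length $d+1$ is trivial. Otherwise, in a type beginning with $s$, the next entry is a subset of a fixed finite set $Y$. Here $Y$ is the set of variables if $s$ is empty, and $Y=\mathrm{Less}(s)$ if not. For $C\subseteq Y$ we have
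\[
\mathrm{Less}(s,C)=\mathrm{Less}(s)\cup\bigcup_{C'\subsetneq C}\mathrm{Ext}(s,C').
\]
An inner induction on $|C|$, using the outer induction hypothesis, shows that every $\mathrm{Ext}(s,C)$ is finite. So $\mathrm{Ext}(s)$ is finite.

\medskip\noindent\emph{Claim 2. The truth of a $\Theta$-term at a point depends only on the type of the point.}

We use induction on the term. The only non-trivial case is $\theta(\vec\varphi)$ with $\theta\in\Theta$, where by induction the type of a point determines its colour. Fix $t$ and write $U_j$ for $U_j(t)$. Let $S$ be the pattern of $t$, and let $S'$ consist of the colours of $t$ and of the points in $U_{d-1}$. The type of $t$ determines $S'$. So it suffices to show that $S\models\theta$ iff $S'\models\theta$. Points above $t$ and outside $U_d$ have the colour of $t$, so $S=S'$ if $U_{d-1}=U_d$.

Suppose that $U_{d-1}\ne U_d$. Then all inclusions $U_j\subseteq U_{j+1}$ are proper, because $U_j=U_{j+1}$ implies $U_{j+1}=U_{j+2}$. To see this, let $U_j=U_{j+1}$, and let $u\ge t$ lie outside $U_{j+1}$. For $i=j,j+1$ the set $U_i(u)$ consists of the points of $U_i$ above $u$. Hence $U_j(u)=U_{j+1}(u)$, and
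\[
C_{j+2}(u)=C_{j+1}(u)=C_{j+1}(t)=C_{j+2}(t).
\]
So $u\notin U_{j+2}$.

Let $\mu_j$ be the intersection of the colours of the points in $U_j$, taken to be the full colour if $U_j$ is empty. The chain $\mu_0\supseteq\mu_2\supseteq\dots\supseteq\mu_{2k+2}$ has $k+2$ terms, so $\mu_j=\mu_{j+2}=:\mu$ for some $j\le 2k$. The colour of every point of $U_{j+2}$ contains $\mu$. If $u\ge t$ lies outside $U_{j+1}$, then $C_{j+1}(u)=C_{j+1}(t)$. So all colours of $U_j$ occur above $u$, and the colour of $u$ is contained in $\mu$. In particular, the points of the non-empty set $U_{j+2}\setminus U_{j+1}$ have colour $\mu$. As $U_{j+2}\subseteq U_{d-1}$, it follows that $\mu$ is a neck of both $S$ and $S'$, and that $S^\mu=(S')^\mu$. By tameness, $S\models\theta$ iff $S^\mu\models\theta$ iff $S'\models\theta$.
\end{proof}

The next argument follows the semantic strategy of~\cite{Takano18,MLS}. It does not assume that the members of $\Theta$ are flat.

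\begin{theorem}
\label{thm:analytic}
If $\Theta$ is locally finite, then $\iL$ has the finite model property and $\ms{G}(\iL)$ is analytic. More precisely, every derivable sequent has a derivation using only subformulas of the sequent and of a computable finite list of $\Theta$-terms in its modal subformulas.
\end{theorem}

\begin{proof}
Let $\Sigma$ be the set of subformulas of a given sequent, and put $\Sigma_G:=\{D_H\psi\in\Sigma\mid H\subseteq G\}$. Let $P_G$ be a finite set of representatives of the $\Theta$-terms in the members of $\Sigma_G$, up to intuitionistic equivalence. It can be computed by applying the operations until nothing new appears. Let $\Xi$ be the subformula closure of $\Sigma\cup\{\bot\}\cup\bigcup_GP_G$. Write $\Gamma\vdash_\Xi\varphi$ if $\Gamma\Rightarrow\varphi$ has a derivation using only formulas of $\Xi$.

Let $W$ be the set of those $\Delta\subseteq\Xi$ that are closed under $\vdash_\Xi$, omit $\bot$, and contain a disjunct of each disjunction they contain. Let $A$ be the finite Heyting algebra of upward closed subsets of $(W,\subseteq)$. For $\varphi\in\Xi$ put $|\varphi|:=\{\Delta\in W\mid\varphi\in\Delta\}$. If $\Gamma\cup\{\varphi\}\subseteq\Xi$ and $\Gamma\not\vdash_\Xi\varphi$, then a maximal $\Delta\supseteq\Gamma$ in $\Xi$ with $\Delta\not\vdash_\Xi\varphi$ belongs to $W$, by cut and the left rules for $\bot$ and $\lor$. As in the usual completeness proof for $\mb{LJ}$, it follows that $|\cdot|$ commutes with the propositional connectives on $\Xi$, and that
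\begin{equation}
\label{eq:canon}
\Gamma\vdash_\Xi\varphi\iff\bigcap_{\psi\in\Gamma}|\psi|\subseteq|\varphi|.
\end{equation}
Hence $A_G:=\{|\gamma|\mid\gamma\in P_G\}$ is the closure of $\{|\psi|\mid\psi\in\Sigma_G\}$ under the bounded lattice operations and the members of $\Theta$. In particular, $G\subseteq H$ implies $A_G\subseteq A_H$.

For $X\in A$, define $D_GX$ to be the union of all sets
\[
Y\cap\bigcap_{i=1}^n|D_{G_i}\varphi_i|
\quad\text{such that}\quad
Y\in A_G,\quad D_{G_i}\varphi_i\in\Sigma_G,\quad
Y\cap\bigcap_{i=1}^n\bigl(|D_{G_i}\varphi_i|\cap|\varphi_i|\bigr)\subseteq X.
\]
The operation $D_G$ is monotone. Intersecting two such sets gives $D_GX\cap D_GX'\subseteq D_G(X\cap X')$. Taking $n=0$ gives $Y\subseteq D_GY$ for $Y\in A_G$, and so $D_GW=W$. Also $D_GX\subseteq D_HX$ for $G\subseteq H$. Since $D_GX\in A_G$ for all $X$, the value of every $(\Theta,G)$-formula lies in $A_G$. Thus $A$ validates $\mb{iK45}^\Theta_D$. For $\mb{KD45}$, \eqref{eq:canon} and $(D\bot)$ give $D_a\emptyset=\emptyset$. For $\mb{S5}$, the rule $(D\Rightarrow)$ gives $|D_{G_i}\varphi_i|\subseteq|\varphi_i|$, so $D_GX\subseteq X$. In each case $A$ validates $\iL$.

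For $D_G\chi\in\Sigma$ we have $D_G|\chi|=|D_G\chi|$. The inclusion $\supseteq$ follows by taking $Y=W$ and the single formula $D_G\chi$. The inclusion $\subseteq$ follows from \eqref{eq:canon} and $(\Rightarrow D)$. So under the valuation $p\mapsto|p|$, every $\varphi\in\Sigma$ has the value $|\varphi|$. If the given sequent has no derivation within $\Xi$, then by \eqref{eq:canon} it is refuted in $A$, and hence has no derivation at all. Both assertions follow.
\end{proof}

\section{Undecidability for Wild Introspection}
\label{sec:wild}

An \emph{affine system} consists of a start number $n_0\in\Nat$ and a finite set $P$ of pairs $(g,g')$ of affine functions with coefficients in $\Nat$. A \emph{step} leads from $g(n)$ to $g'(n)$, for any $(g,g')\in P$ and $n\in\Nat$. A number is \emph{reachable} if finitely many steps lead to it from $n_0$. The following coding is standard~\cite{Minsky,Conway}.

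\begin{lemma}
\label{lem:affine}
It is undecidable whether $0$ is reachable in a given affine system.
\end{lemma}

\begin{proof}
Take a deterministic two-counter machine with states $0,\dots,s-1$, started with empty counters. Code the configuration $(q,x,y)$ by the positive number $s2^x3^y+q$, and let $n_0$ code the initial one. Let $\pi\in\{2,3\}$ be the prime of the counter used in state $q$. An increment leading to $q'$ gives the pair $(sn+q,\ s\pi n+q')$. A decrement leading to $q'$, with a jump to $q''$ on zero, gives $(s\pi n+q,\ sn+q')$ and the pairs $(s(\pi n+i)+q,\ s(\pi n+i)+q'')$ for $0<i<\pi$. A halting state gives $(sn+q,\ 0)$. The only step from a code leads to the code of the next configuration, or to $0$ if the machine has halted. So $0$ is reachable iff the machine halts.
\end{proof}

For the rest of the construction, fix a wild flat formula $\theta(p_1,\dots,p_k)\in\Theta$. Choose a pattern $S$ and a neck $\mu$ with $S^\mu\models\theta$ and $S\not\models\theta$, where $|S|$ is as small as possible. Write
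\[
\rho:=\min S,\qquad S^+:=\{\lambda\in S\mid\lambda\supseteq\mu\},\qquad
S\setminus S^\mu=\{\lambda_1,\dots,\lambda_m\},\qquad S_0:=S\setminus\{\lambda_1\}.
\]
Then $m\ge1$ and $\rho\subsetneq\lambda_j\subsetneq\mu$ for all $j$. By minimality,
\begin{equation}
\label{eq:minimal}
\text{if $S^\mu\subseteq S'\subseteq S$, then $S'\not\models\theta$ iff $S'$ contains all of $\lambda_1,\dots,\lambda_m$.}
\end{equation}

We reserve variables $\ms{c}_1,\dots,\ms{c}_k$, $\ms{r}_0,\dots,\ms{r}_m$, $\ms{z}$, $\ms{w}$, $\ms{f}$ and call them \emph{parameters}. The \emph{base colour} of a point is its colour with respect to $\ms{c}_1,\dots,\ms{c}_k$. Put
\[
\ms{o}:=\bigwedge_{h\in\mu}\ms{c}_h,\qquad
\varphi^*:=(\ms{w}\land\varphi)\lor\ms{o},\qquad
\langle\varphi_1,\dots,\varphi_m;\psi\rangle:=\theta(s_1,\dots,s_k).
\]
Here $s_h$ is the disjunction of $\ms{c}_h$, of all $\varphi_j$ with $h\in\lambda_j$, and of $\psi$ if $h\in\mu$. So the colour of a point with respect to $s_1,\dots,s_k$ is its base colour, enlarged by $\lambda_j$ if $\varphi_j$ holds there and by $\mu$ if $\psi$ holds there. Both constructions turn $\Theta$-terms into $\Theta$-terms.

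We need $\theta$ to do two things: to simulate an implication, and to generate an infinite sequence of propositions. For the first, put
\[
I(x,y):=\langle\ms{w}\land x,\bot,\dots,\bot;\ \ms{w}\land x\land y\rangle.
\]
The formula $\nu_\lambda:=\bigwedge_{h\in\lambda}\ms{c}_h\to\bigvee_{h\notin\lambda}\ms{c}_h$ holds at $t$ iff no $u\ge t$ has base colour $\lambda$. Let
\[
\beta:=\bigwedge_{\lambda\notin S_0}\nu_\lambda\ \land\ \bigwedge_{\lambda\in S_0}(\nu_\lambda\to\ms{f})\ \land\ \bigwedge_{j=2}^m(\ms{w}\to\nu_{\lambda_j})\ \land\ (\ms{w}\to\ms{f}).
\]

\begin{lemma}
\label{lem:implication}
The formula $\beta\to\bigl((I(x,y)\lor\ms{f})\leftrightarrow((x^*\to y^*)\lor\ms{f})\bigr)$ is an intuitionistic tautology.
\end{lemma}

\begin{proof}
Let $t$ satisfy $\beta$ but not $\ms{f}$. It suffices to show that $I(x,y)$ and $x^*\to y^*$ agree at $t$. The base colours of the points $u\ge t$ form exactly the pattern $S_0$. So $t$ has base colour $\rho$, and moreover $t\not\models\ms{w}$.

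Consider the colours used to evaluate $I(x,y)$. A point $u\ge t$ keeps its base colour unless $u\models\ms{w}\land x$ and $u\not\models\ms{o}$. In that case its base colour is $\rho$, by $\beta$. Its new colour is then $\mu$ if $u\models y$, and $\lambda_1$ otherwise. Since $t$ keeps the colour $\rho$, the new pattern of $t$ is $S_0$ or $S$. It is $S$ exactly when some $u\ge t$ satisfies $\ms{w}\land x$ but neither $y$ nor $\ms{o}$, that is, when $t\not\models x^*\to y^*$. Now apply~\eqref{eq:minimal}.
\end{proof}

For the second task, let $\vec x=(x_0,\dots,x_m)$ and define, for $0\le i,j\le m$,
\begin{align*}
B_j(\vec x)&:=x_0\lor\dots\lor x_m\lor\langle x_0,\dots,x_{j-1},x_{j+1},\dots,x_m;\ x_0\land\dots\land x_m\rangle,\\
\sigma_i(\vec x)&:=\Bigl(\ms{z}\land\bigwedge_{j\ne i}B_j(\vec x)\Bigr)^*,\qquad
\sigma(\vec x):=(\sigma_0(\vec x),\dots,\sigma_m(\vec x)),\\
E(\vec x)&:=\bigl(\ms{z}\lor B_0(\sigma(\vec x))\bigr)^*\to\bigl(\ms{z}\lor B_0(\vec x)\bigr)^*.
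\end{align*}
Put $N^0:=(\ms{r}_0^*,\dots,\ms{r}_m^*)$, $N^{n+1}:=\sigma(N^n)$ and $E_n:=E(N^n)$. Every entry of $N^n$ has the form $\varphi^*$ for a $\Theta$-term $\varphi$ in the parameters, and $E_n$ is an implication between two formulas of this form.

\begin{definition}
For $Y\subseteq\Nat$, the Kripke model $K_Y$ is obtained from the poset $(S_0,\subseteq)$ by adding new points $\ell_{n,i}$ for $n\in\Nat$, $0\le i\le m$, and $e_n$ for $n\in Y$. Each new point lies above $\rho$, lies below all of $S^+$, and is incomparable with $\lambda_2,\dots,\lambda_m$. The only strict inequalities between new points are
\[
\ell_{n,i}<\ell_{n',i'}\ \text{ if $n'\le n-2$, or if $n'=n-1$ and $i'\ne i$};
\qquad
e_n<\ell_{n',i'}\ \text{ if $n'\le n$}.
\]
We say that $\ell_{n,i}$ has \emph{level} $n$. Let $X_{n,i}$ be the upward closed set consisting of $S^+$, the points of level less than $n$, and $\ell_{n,i}$. A point $\lambda\in S_0$ has base colour $\lambda$, and each new point has base colour $\rho$. The variable $\ms{r}_i$ holds exactly on $X_{0,i}$. The variable $\ms{z}$ holds exactly on $S^+$ and the points $\ell_{n,i}$, and $\ms{w}$ holds exactly on $S^+$ and the new points. Finally, $\ms{f}$ fails only at the root $\rho$.
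\end{definition}

\begin{lemma}
\label{lem:ladder}
In $K_Y$ the following hold:
\begin{enumerate}
\item $\beta$ is true everywhere;
\item the $i$-th entry of $N^n$ is true exactly on $X_{n,i}$;
\item $E_n$ is true at the root iff $n\notin Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
The base colours that occur are those of $S_0$, and all occur at or above the root. No point satisfying $\ms{w}$ has base colour $\lambda_j$, and $\ms{w}$ fails at the root. This gives item~1.

The formula $\ms{o}$ holds exactly on $S^+$, so the operation ${}^*$ does not change the sets $X_{n,i}$. This gives item~2 for $n=0$. Assume item~2 for $n$, and consider the colours used to evaluate $B_j(N^n)$. The points of $S^+$ keep their base colours. The points of level less than $n$ get the colour $\mu$. The $m$ points $\ell_{n,i}$ with $i\ne j$ get the colours $\lambda_1,\dots,\lambda_m$, and all other new points get $\rho$.

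By its first disjuncts, $B_j(N^n)$ holds on $S^+$ and on all levels up to $n$. By~\eqref{eq:minimal}, it fails at any other new point iff that point lies below all $\ell_{n,i}$ with $i\ne j$. So the new points at which it fails are
\[
\ell_{n+1,j},\qquad\text{the points of level at least $n+2$},\qquad\text{the points $e_{n'}$ with $n'\ge n$}.
\]
Since $m\ge1$, it follows that $\sigma_i(N^n)$ holds exactly on $X_{n+1,i}$. This proves item~2.

It also follows that $(\ms{z}\lor B_0(N^n))^*$ holds exactly where $\ms{z}$ holds and at the points $e_{n'}$ with $n'<n$. The sets obtained in this way for $n+1$ and for $n$ differ iff the point $e_n$ exists. This proves item~3.
\end{proof}

\begin{theorem}
\label{thm:undec}
Suppose that $\Fam$ is not laminar and that $\Theta$ contains a wild flat formula. Then every set $L$ of formulas with $\mb{iK45}^\Theta_D\subseteq L\subseteq\Const$ is undecidable.
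\end{theorem}

\begin{proof}
Take overlapping groups $G,H\in\Fam$ and an agent $a\in G\cap H$. Given an affine system $(n_0,P)$, we construct a diamond-free formula that belongs to $\mb{iK45}^\Theta_D$ if $0$ is reachable, and lies outside $\Const$ otherwise. By Lemma~\ref{lem:affine}, this suffices.

We use tuples $\mb{x}=(\vec x_g)_g$ with one block $\vec x_g$ of length $m+1$ for each function $g$ occurring in $P$. Define
\[
\mb{u}^n:=(N^{g(n)})_g,\qquad
\tau(\mb{x}):=\bigl(\sigma^{g(1)-g(0)}(\vec x_g)\bigr)_g,\qquad
\alpha(\mb{x}):=\bigwedge_{(g,g')\in P}\bigl(E(\vec x_g)\to E(\vec x_{g'})\lor\ms{f}\bigr),
\]
where the exponent of $\sigma$ denotes iteration. Since each $g$ is affine, $\tau(\mb{u}^n)=\mb{u}^{n+1}$.

From now on, replace every parameter $\ms{v}$ by $D_a\ms{v}$ in all these formulas, keeping the notation. Let the entries of $\mb{x}$ be formulas $(D_Gp)^*$, and let those of a second tuple $\mb{y}$ be formulas $(D_Hq)^*$, with pairwise distinct fresh variables $p,q$. An equivalence between tuples stands for the conjunction of the equivalences between their entries. For $J\in\{G,H\}$ put
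\[
\Ex_J(\chi):=D_J(\chi\to\ms{f})\to\ms{f},
\]
which will serve as a diamond. Let $\Omega$ be the conjunction of
\[
\beta,\quad E_{n_0},\quad E_0\to\ms{f},\quad\alpha(\mb{x}),\quad
\Ex_H(\mb{x}\leftrightarrow\mb{u}^0),\quad
\Ex_G(\mb{y}\leftrightarrow\tau(\mb{x})),\quad
\Ex_H(\mb{x}\leftrightarrow\mb{y}).
\]
The required formula is $\Omega\land D_a\Omega\to\ms{f}$.

\medskip\noindent\emph{Suppose that $0$ is reachable.}
Write $\vdash\varphi$ if $\Omega\land D_a\Omega\to\varphi$ belongs to $\mb{iK45}^\Theta_D$. Let $J\in\{G,H\}$. The formula $D_a\Omega$ implies $D_J\Omega$ by $(\mathtt{Incl})$, and $D_JD_a\Omega$ by $(\mathtt{5}_\Theta)$. Hence $\vdash\varphi$ implies $\vdash D_J\varphi$.

Call $\psi$ \emph{$J$-portable} if $\vdash(\psi\lor\ms{f})\leftrightarrow(\gamma\lor\ms{f})$ for some $(\Theta,J)$-formula $\gamma$. Conjunctions of $J$-portable formulas are $J$-portable. Since $a\in J$, the parameters are now $(\Theta,J)$-formulas. So Lemma~\ref{lem:implication} shows that $\varphi^*\to\psi^*$ is $J$-portable for all $(\Theta,J)$-formulas $\varphi,\psi$. Thus $\mb{x}\leftrightarrow\mb{u}^n$ is $G$-portable, $\mb{y}\leftrightarrow\mb{u}^n$ is $H$-portable, and $E_n$ is both.

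Portable formulas obey the following rule:
\begin{equation}
\label{eq:move}
\text{if $\psi$ is $J$-portable, $\vdash\Ex_J(\chi)$ and $\vdash\psi\land\chi\to\ms{f}$, then $\vdash\psi\to\ms{f}$.}
\end{equation}
Indeed, let $\gamma$ witness portability. Then $\vdash\gamma\to(\chi\to\ms{f})$, so $\vdash D_J\gamma\to D_J(\chi\to\ms{f})$. By $(\mathtt{5}_\Theta)$ and $\Ex_J(\chi)$ we get $\vdash\gamma\to\ms{f}$, and hence $\vdash\psi\to\ms{f}$.

Next, let $\psi$ be both $G$-portable and $H$-portable. We show by induction on $n$ that
\begin{equation}
\label{eq:walk}
\vdash\psi\land(\mb{x}\leftrightarrow\mb{u}^n)\to\ms{f}\quad\text{implies}\quad\vdash\psi\to\ms{f}.
\end{equation}
For $n=0$ this is \eqref{eq:move} with $J=H$. Suppose that $\vdash\psi\land(\mb{x}\leftrightarrow\mb{u}^{n+1})\to\ms{f}$. We obtain in turn
\begin{align*}
&\vdash\psi\land(\mb{y}\leftrightarrow\mb{u}^{n+1})\land(\mb{x}\leftrightarrow\mb{y})\to\ms{f} &&\text{by propositional logic},\\
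&\vdash\psi\land(\mb{y}\leftrightarrow\mb{u}^{n+1})\to\ms{f} &&\text{by \eqref{eq:move} with $J=H$},\\
&\vdash\psi\land(\mb{x}\leftrightarrow\mb{u}^{n})\land(\mb{y}\leftrightarrow\tau(\mb{x}))\to\ms{f} &&\text{since $\tau(\mb{u}^n)=\mb{u}^{n+1}$},\\
&\vdash\psi\land(\mb{x}\leftrightarrow\mb{u}^{n})\to\ms{f} &&\text{by \eqref{eq:move} with $J=G$}.
\end{align*}
The third line replaces equivalents only inside propositional connectives. The induction hypothesis now gives $\vdash\psi\to\ms{f}$.

Consider a step from $g(n)$ to $g'(n)$, and suppose that $\vdash E_{g'(n)}\to\ms{f}$. The conjunct $\alpha(\mb{x})$ gives $\vdash E_{g(n)}\land(\mb{x}\leftrightarrow\mb{u}^n)\to\ms{f}$. Hence $\vdash E_{g(n)}\to\ms{f}$ by~\eqref{eq:walk}. Starting from $\vdash E_0\to\ms{f}$ and following backwards the steps from $n_0$ to $0$, we reach $\vdash E_{n_0}\to\ms{f}$. Therefore $\vdash\ms{f}$.

\medskip\noindent\emph{Suppose that $0$ is not reachable.}
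Let $Y$ be the set of unreachable numbers. We define a constant $\mb{S5}$-model whose stages are the points of $K_Y$ and whose states are the pairs $(n,n')\in\Nat^2$. Agents in $G\setminus H$ relate the pairs with the same first coordinate, and agents in $H\setminus G$ relate those with the same second coordinate. All other agents, including $a$, have the universal relation. As $G$ and $H$ overlap, $R_G$ is equality of the first coordinate and $R_H$ is equality of the second.

The parameter variables are evaluated at each stage as in $K_Y$, independently of the state. Prefixing them with $D_a$ therefore changes no truth value. At the state $(n,n')$, let the variable $p$ of the entry $(g,i)$ of $\mb{x}$ hold at the stages in $X_{g(n),i}$. Let the variable $q$ of the same entry of $\mb{y}$ hold at the stages in $X_{g(n'),i}$. By Lemma~\ref{lem:ladder}, the formulas $\mb{x}\leftrightarrow\mb{u}^n$ and $\mb{y}\leftrightarrow\mb{u}^{n'}$ hold at $(n,n')$ at every stage.

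By the same lemma, $\beta$ holds everywhere, and $E_j$ holds at the root stage iff $j$ is reachable. Since $\ms{f}$ holds at all other stages, $E_{n_0}$, $E_0\to\ms{f}$ and $\alpha(\mb{x})$ hold everywhere. For each of the three conjuncts $\Ex_J(\chi)$, every state $(n,n')$ has an $R_J$-successor at which $\chi$ always holds. These successors are $(0,n')$, $(n,n+1)$ and $(n',n')$, respectively. As the truth of $\ms{f}$ does not depend on the state, these conjuncts also hold everywhere. So $\Omega\land D_a\Omega$ is true and $\ms{f}$ is false at the root stage.
\end{proof}

We can now classify the flat introspection axioms.

\begin{theorem}
\label{thm:axioms}
Let $\Lambda\in\{\mb{K45},\mb{KD45},\mb{S5}\}$, let $\Theta$ be a finite set of flat formulas, and suppose that $\Fam$ is not laminar. The following are equivalent:
\begin{enumerate}
\item every member of $\Theta$ is tame;
\item $\Theta$ is locally finite;
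\item $\ms{G}(\iL)$ is analytic in the sense of Definition~\ref{def:analytic};
\item $\iL$ has the finite model property;
\item $\iL$ is decidable.
\end{enumerate}
\end{theorem}

\begin{proof}
Item~1 implies item~2 by Lemma~\ref{lem:locfin}. Item~2 implies items~3 and~4 by Theorem~\ref{thm:analytic}, and item~3 implies item~5 as noted after Definition~\ref{def:analytic}.

To pass from item~4 to item~5, note that one can decide whether a finite algebra validates $\iL$. For $(\mathtt{5}_\Theta)$, close the ranges of the operations $D_H$ with $H\subseteq G$ under the bounded lattice operations and $\Theta$, and test $y\le D_Gy$ on the result. So both the theorems and the non-theorems are recursively enumerable.

Finally, item~5 implies item~1 by Proposition~\ref{prop:sound} and Theorem~\ref{thm:undec}.
\end{proof}

\begin{remark}
Suppose that the empty group is admitted as in~\cite{MLS}, with $D_\emptyset$ the global modality and with the axioms extended to it. Then Theorem~\ref{thm:undec} holds already for two agents $b,c$. In its proof, take $G=\{b\}$ and $H=\{c\}$, and use $D_\emptyset$ in place of $D_a$.
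\end{remark}

\section{Decidability for Laminar Families}
\label{sec:laminar}

Let $\Fam$ be laminar. We decide $\IL$ by the method of quasimodels~\cite{GKWZ}, using trees similar to the unravellings in~\cite[Section~6]{MLS}. Laminarity is what allows us to bound their depth.

Fix a formula $\varphi$, possibly with diamonds, and write $\mathrm{md}$ for modal depth. Put $h:=|\ms{Ag}|$ and $N:=h\cdot\mathrm{md}(\varphi)$. For $j\le N$, let $\Sigma_j$ be the set of subformulas $\psi$ of $\varphi$ with $h\cdot\mathrm{md}(\psi)\le N-j$.

A \emph{reduced tree} is a rooted tree of depth at most $N$ in which every node $x$ other than the root carries a group $\grp(x)\in\Fam$. We require that $\grp(y)\not\subseteq\grp(x)$ whenever $y$ is a child of such a node $x$. Write $|x|$ for the depth of $x$. The edge from a node to its child $y$ is a \emph{$G$-edge} if $G\subseteq\grp(y)$. A \emph{$G$-component} is a connected component of the graph of $G$-edges, and its \emph{top} is its node of least depth. Define $xR_Gy$ to hold iff $x$ and $y$ lie in the same $G$-component and at least one of the following holds:
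\[
\text{$y$ is not its top},\qquad |y|=N,\qquad \Lambda=\mb{S5}.
\]
The second alternative ensures seriality at depth $N$.

\begin{lemma}
\label{lem:tree}
In a reduced tree, each $R_G$ is transitive and Euclidean, and it is reflexive if $\Lambda=\mb{S5}$. Moreover, $R_G=\bigcap_{a\in G}R_{\{a\}}$, and $xR_Gy$ implies $|y|\le|x|+h$.
\end{lemma}

\begin{proof}
The set $R_G(x)$ is contained in the $G$-component of $x$ and depends only on that component. For $\mb{S5}$ it is the whole component. This gives the first sentence.

The path between two nodes consists of $G$-edges iff it consists of $\{a\}$-edges for every $a\in G$. Also, $y$ is not the top of its $G$-component iff $y$ is not the root and $G\subseteq\grp(y)$. These two facts give the formula for $R_G$.

Along a downward path of $G$-edges, consecutive groups both contain $G$. They are therefore comparable by laminarity, and the later one is strictly larger because the tree is reduced. So such a path has at most $h$ edges, which gives the bound on $|y|$.
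\end{proof}

\begin{definition}
A \emph{quasistate} is a reduced tree whose relations $R_{\{a\}}$ form a $\Lambda$-frame, together with labels $l(x)\subseteq\Sigma_{|x|}$. For all nodes $x$ and all formulas in $\Sigma_{|x|}$ we require:
\begin{enumerate}
\item membership in $l(x)$ obeys the truth tables of $\bot,\top,\land,\lor$;
\item if $\psi\to\chi\in l(x)$ and $\psi\in l(x)$, then $\chi\in l(x)$;
\item if $D_G\psi\in l(x)$, then $\psi\in l(y)$ for all $y\in R_G(x)$;
\item $\widehat D_G\psi\in l(x)$ iff $\psi\in l(y)$ for some $y\in R_G(x)$.
\end{enumerate}
A \emph{morphism} is a map $f$ between quasistates that preserves the root, the child relation and $\grp$, and satisfies $l(x)\subseteq l(f(x))$.

A \emph{defect} is a node $x$ together with a formula $\psi\to\chi$ or $D_G\psi$ in $\Sigma_{|x|}\setminus l(x)$. A morphism $f$ \emph{repairs} a defect of the first kind if $\psi\in l(f(x))$ and $\chi\notin l(f(x))$. It repairs one of the second kind if $\psi\notin l(y)$ for some $y\in R_G(f(x))$.

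A \emph{certificate} is a set of quasistates, one of which omits $\varphi$ from the label of its root, such that each defect of each member is repaired by a morphism into a member.
\end{definition}

Morphisms preserve depth and all relations $R_G$. By Lemma~\ref{lem:tree}, if $D_G\psi$ or $\widehat D_G\psi$ lies in $\Sigma_{|x|}$ and $xR_Gy$, then $\psi\in\Sigma_{|y|}$.

Call a quasistate \emph{lean} if no two children of a node have isomorphic subtrees, where groups and labels are taken into account. By induction from depth $N$ upwards, there are finitely many lean quasistates up to isomorphism. They are finite and can be listed effectively.

\begin{lemma}
\label{lem:certificate}
We have $\varphi\notin\IL$ iff there is a certificate consisting of lean quasistates.
\end{lemma}

\begin{proof}
Suppose that a certificate is given, and let $Q_0$ be a member that omits $\varphi$ at its root. As stages take the finite sequences $t=(Q_0\to Q_1\to\dots\to Q_n)$ of morphisms between members, ordered by extension. Let $W_t$ be the disjoint union of $Q_0,\dots,Q_n$. Composing the morphisms gives a surjection $\pi_t\colon W_t\to Q_n$. Define
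\[
wR^t_av\iff\pi_t(w)\,R_{\{a\}}\,\pi_t(v),\qquad w\in V_t(p)\iff p\in l(\pi_t(w)).
\]
Taking inverse images along a surjection preserves the frame conditions and commutes with intersections. Since morphisms preserve the relations and enlarge the labels, we obtain a $\Lambda$-model.

By induction on $\psi$, we have $t,w\models\psi$ iff $\psi\in l(\pi_t(w))$, whenever $\psi\in\Sigma_{|\pi_t(w)|}$. The lattice connectives and diamonds are handled by conditions~1 and~4. An implication or box in the label remains in the label at all later stages, so it is true by condition~2 or~3. If it is not in the label, extend $t$ by a morphism repairing this defect; the new stage shows that it is false. In particular, $\varphi$ fails at the root of $Q_0$.

Conversely, let $t_0,w_0\not\models\varphi$ in a $\Lambda$-model. For $t\ge t_0$, let $Q_t$ be the tree of all sequences
\[
x=(w_0,G_1,w_1,\dots,G_n,w_n)\quad\text{with}\quad n\le N,\quad w_{i-1}R^t_{G_i}w_i,\quad G_{i+1}\not\subseteq G_i.
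\]
Put $\grp(x):=G_n$ and $\last(x):=w_n$, and let $l(x)$ consist of the members of $\Sigma_n$ true at $(t,w_n)$. We claim that
\begin{equation}
\label{eq:unravel}
\{\last(y)\mid y\in R_G(x)\}=R^t_G(\last(x))\qquad\text{whenever }|x|<N.
\end{equation}
Let $z$ be the top of the $G$-component of $x$, so that $|z|<N$. By transitivity, $\last(z)R^t_G\last(y)$ for every other node $y$ of the component. For $\mb{S5}$ this also holds for $y=z$. Since $R^t_G$ is transitive and Euclidean, $R^t_G(\last(x))=R^t_G(\last(z))$. This gives $\subseteq$. For $\supseteq$, note that $z$ is the root or $G\not\subseteq\grp(z)$. So each $v\in R^t_G(\last(z))$ gives a child $(z,G,v)$ of $z$, and this child lies in $R_G(x)$.

Modal formulas lie in $\Sigma_{|x|}$ only if $|x|<N$. Hence \eqref{eq:unravel} shows that $Q_t$ is a quasistate; it also gives seriality below depth $N$ in the case of $\mb{KD45}$. For $u\ge t$, the inclusion $Q_t\subseteq Q_u$ is a morphism. By the truth conditions and \eqref{eq:unravel}, every defect of $Q_t$ is repaired by such an inclusion.

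It remains to make the quasistates lean. Working from depth $N$ upwards, keep at each node of $Q_t$ one child for each isomorphism type of subtree, and map the discarded subtrees isomorphically onto the kept ones. This gives a lean subtree $Q^\circ_t$ and a retraction $r_t\colon Q_t\to Q^\circ_t$. The retraction and the inclusion both preserve the relations and leave labels unchanged. Hence $Q^\circ_t$ is a quasistate. If a defect of $Q^\circ_t$ is repaired by its inclusion into $Q_u$, then it is also repaired by the composite of that inclusion with $r_u$. So the quasistates $Q^\circ_t$ form a certificate.
\end{proof}

\begin{theorem}
\label{thm:groups}
Let $\Lambda\in\{\mb{K45},\mb{KD45},\mb{S5}\}$, and let $\Fam$ be a family of non-empty groups containing all singletons. The following are equivalent:
\begin{enumerate}
\item $\Fam$ is laminar;
\item $\IL$ is decidable;
\item the diamond-free fragment of $\IL$ is decidable.
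\end{enumerate}
In particular, if all non-empty groups are available, then $\IL$ is decidable iff $|\ms{Ag}|\le2$. For $|\ms{Ag}|\ge3$, neither this logic nor its diamond-free fragment has an analytic sequent calculus.
\end{theorem}

\begin{proof}
If $\Fam$ is laminar, we decide $\varphi$ by inspecting the finitely many sets of lean quasistates and applying Lemma~\ref{lem:certificate}. Item~2 clearly implies item~3. By Proposition~\ref{prop:sound}, the diamond-free fragment of $\IL$ lies between $\mb{iK45}^{\{p\to q\}}_D$ and $\Const$. Since $p\to q$ is wild, item~3 implies item~1 by Theorem~\ref{thm:undec}.
\end{proof}

\section{Failure of the Craig Interpolation Theorem}
\label{sec:craig}

A cut formula allowed by Theorem~\ref{thm:analytic} may combine subformulas from both sides of a partition of the end-sequent. So the interpolation argument of~\cite{MLS} does not apply, and in fact its conclusion fails. We adapt a counting argument familiar from products of modal logics~\cite{MA}. Here $\Fam$ is arbitrary.

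\begin{theorem}
\label{thm:craig}
Let $\mb{iK45}^{\{\neg p\}}_D\subseteq L\subseteq\Const$. There are diamond-free formulas $\varphi,\psi$ in one agent such that $\varphi\to\psi\in L$, but no formula $\chi$ in their common variables satisfies both $\varphi\to\chi\in L$ and $\chi\to\psi\in L$. This applies to $\IL$, and to $\iL$ whenever $\Theta$ contains $\neg p$ or $p\to q$.
\end{theorem}

\begin{proof}
The last sentence follows from Proposition~\ref{prop:sound}, since negation is a $\{p\to q\}$-term. Write $\Box$ for $D_a$, and let $i,j$ range over $1,2,3$. Define
\begin{align*}
\varphi_0&:=(\neg p\leftrightarrow\neg\Box s_1)\lor(\neg p\leftrightarrow\neg\Box s_2), &
\gamma&:=\bigvee_{i<j}(\neg\Box r_i\leftrightarrow\neg\Box r_j),\\
\varepsilon&:=\bigwedge_i\bigl(\Box((\neg p\leftrightarrow\neg\Box r_i)\to\gamma)\to\gamma\bigr), &
\delta_i&:=(\neg\Box r_i\leftrightarrow\neg\Box s_1)\lor(\neg\Box r_i\leftrightarrow\neg\Box s_2).
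\end{align*}
Put $\varphi:=\Box\varphi_0$ and $\psi:=\varepsilon\land\Box\varepsilon\to\gamma$. Their only common variable is $p$.

Write $\vdash\xi$ if $\varphi\land\varepsilon\land\Box\varepsilon\to\xi$ belongs to $\mb{iK45}^{\{\neg p\}}_D$. By $(\mathtt{4})$, $\vdash\xi$ implies $\vdash\Box\xi$. The pigeonhole principle gives $\vdash\delta_1\land\delta_2\land\delta_3\to\gamma$. We remove the three conjuncts one at a time.

Let $\delta$ be a possibly empty conjunction of formulas $\delta_j$. Since $\neg\xi\to\neg\zeta$ is equivalent to $\neg(\neg\xi\land\zeta)$, introspection for $\neg p$ gives $\vdash\delta\to\Box\delta$. Suppose that $\vdash\delta\land\delta_i\to\gamma$. Then
\[
\vdash\delta\land\varphi_0\to((\neg p\leftrightarrow\neg\Box r_i)\to\gamma).
\]
Applying $\Box$ and using $\varphi$ and $\varepsilon$, we obtain $\vdash\delta\to\gamma$. Three such steps give $\vdash\gamma$. Hence $\varphi\to\psi\in L$.

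For $n=2,3$, let $M_n$ be the following constant $\mb{S5}$-model. It has a least stage $0$ and pairwise incomparable stages $1,\dots,n$. Its states are $1,\dots,n$, and all its relations are universal. The variable $p$ holds at $(t,w)$ iff $t=w$, while $r_i$ and $s_i$ hold at $(t,w)$ iff $t=i$.

At the state $i$, the formulas $p$, $\Box r_i$ and $\Box s_i$ agree at all stages. So $\varphi$ holds at $(0,1)$ in $M_2$. In $M_3$, the formula $\gamma$ fails exactly at stage $0$. At that stage, the state $i$ refutes the antecedent of the $i$-th conjunct of $\varepsilon$. Thus $\varepsilon$ holds everywhere in $M_3$, and $\psi$ fails at $(0,1)$.

Divide the pairs $(t,w)$ of both models into three kinds, according to whether $t=0$, $t=w$, or neither. The kind of a pair determines the truth of $p$ there. It also determines which kinds occur at the same stage, and which occur at the same state at later stages. By induction, any formula $\chi$ whose only variable is $p$ has the same truth value at all pairs of one kind, in both models. If $\varphi\to\chi\in L$, then $\chi$ holds at $(0,1)$ in $M_2$, and hence in $M_3$. Therefore $\chi\to\psi\notin L$.
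\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Three questions remain. First, Theorem~\ref{thm:analytic} applies to every locally finite $\Theta$, but we have proved the converse only for flat formulas. We do not know whether decidability is equivalent to local finiteness for arbitrary $\Theta$ when two groups overlap; the formula $(p\to q)\to q$ is a natural test case. Second, Section~\ref{sec:laminar} concerns the semantically defined logics $\IL$. It does not settle the decidability of the Hilbert systems $\iL$ for wild $\Theta$ over laminar families. Third, our negative results concern logics contained in $\Const$. They do not cover axioms that fail in constant models, such as $D_G\varphi\lor\neg D_G\varphi$, and it is open which axioms of this kind restore decidability or interpolation.

\end{document}
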